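# On Reconstructing Arbitrarily Many Training Records From One Trained Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wynne (2025) characterises what gradient matching recovers from a trained model with $d$ parameters by a kernel of rank at most $d$. This paper shows that much more is exposed when the data are discrete. For logistic regression on categorical data, the $d$ fitted coefficients determine, with high probability, the exact empirical distribution of the covariates and the normalised log-likelihood function. Lattice reduction extracts both from $O(\log N)$ bits per coefficient, where $N$ is the number of records, and this order is optimal. With weight decay, the exact coefficients also determine any fixed number $N\ge d$ of finely quantised random records, including their labels.

## 1 Introduction

A data reconstruction attack takes a released model and searches for data that would have produced it. Wynne (2025) formulates this as a search over weighted pseudo-data and identifies the objective with a maximum mean discrepancy. For a Bayesian model the kernel averages gradient features over the posterior. For a trained model the posterior is replaced by a point mass, which leaves at most $d$ features. That paper argues that more features help the adversary and more records hinder them, and asks for the exact trade-off.

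Consider logistic regression on ten binary attributes. There are $11$ coefficients, while the table of attribute counts has $1024$ cells. With real weights, every table is consistent with the released coefficients, so the features seem to say nothing about it. But counts are integers. Could $11$ linear equations in over a thousand unknowns have only one integer solution up to scale?

They could if their coefficients were generic real numbers. Here the coefficients are computed from the same integers that the adversary wants, so genericity cannot be assumed. Indeed, least squares never reveals more than low-order moments. This paper shows that logistic regression behaves in the opposite way. The contributions are as follows.

- For categorical data, the maximum likelihood estimate determines the normalised sufficient statistic with high probability (Theorem 3.3). Apart from $N$, the full posterior reveals no more. The condition required of the set of categories is also necessary.
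- A polynomial-time attack achieves this from $O(\log N)$ bits per coefficient, and every attack needs $\Omega(\log N)$ bits.
- With weight decay, identifiability holds for categorical data, including $N$ (Theorem 4.5). It also holds for finely quantised records whose possible values are unknown to the adversary (Theorem 4.1).

On discrete data, then, the number of parameters places no limit on the number of records that can be identified.

Section 2 sets out the threat model. Sections 3 and 4 treat unregularised and regularised models, and Section 5 concludes. Three lemmas are proved in the Appendix.

### 1.1 Existing Work

Attacks based on stationarity were developed by Haim et al. (2022). Guarantees for an adversary who knows none of the records have relied on infinitely wide or heavily overparameterised models (Loo et al., 2023; Iurada et al., 2025; Tansley et al., 2026). For logistic regression, Balle et al. (2022) recover one record given all the others, and Kasiviswanathan et al. (2013) recover a secret column from many regressions with known covariates. Runkel et al. (2024) and Refael et al. (2025) show that reconstruction over the reals is generally non-unique. I know of no earlier guarantee that one ordinarily fitted logistic regression identifies arbitrarily many unknown covariate vectors.

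That a real number can encode much discrete information is familiar. Song et al. (2017) plant data in low-order bits through malicious training, and Aggarwal et al. (2021) recover labels from the log-loss of chosen predictions. Amir et al. (2023) show that one generic neural feature separates multisets over a countable alphabet. Gamarnik and Zadik (2018) recover a rational vector from one random measurement by lattice reduction. In these works the measurement is designed, or is drawn independently of the secret. Here it is neither.

The proofs use the complex critical points studied in algebraic statistics (Huh and Sturmfels, 2014), the chamber-by-chamber concavity argument of Varchenko (1995), sieving for random walks (Kowalski, 2008) and the strategy of Pila and Zannier (2008). The finite-precision step follows Kannan et al. (1988). Transcendence of maximum likelihood estimates was shown for Gaussian mixtures by Améndola et al. (2016).

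### 1.2 Preliminaries

**Model notation:** The training set $\mathbf X$ consists of $N$ records $(x_n,y_n)$ with $x_n\in\mathbb R^d$ and $y_n\in\{0,1\}$. Except in Example 4.1, every covariate vector has first coordinate $1$, for the intercept. The loss of a record is $\log(1+e^{\langle x,\theta\rangle})-y\langle x,\theta\rangle$. The total loss is $L(\theta,\mathbf X)$, and $\theta^*$ minimises $\mathcal L=L+\frac\lambda2\|\theta\|^2$, where $\lambda\ge0$. Write $\sigma(r)=e^r/(1+e^r)$.

**Pseudo-data notation:** Pseudo-data $\mathbf Z$ are $M$ records $(z_m,u_m)$ with weights $w_m$ of either sign. Their weighted objective is $\mathcal L(\theta,w,\mathbf Z)$.

**Sufficient statistics:** The statistic of $\mathbf X$ is $v=(\mu,s)$, where $\mu=\sum_n\delta_{x_n}$ and $s=\sum_ny_nx_n$. That of $(w,\mathbf Z)$ is $v'=(\mu',s')$, where $\mu'=\sum_mw_m\delta_{z_m}$ and $s'=\sum_mw_mu_mz_m$. The loss depends on the data only through this statistic, and

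$$\nabla_\theta\mathcal L(\theta,w,\mathbf Z)=\sum_a\mu'_a\,a\,\sigma(\langle a,\theta\rangle)-s'+\lambda\theta .\tag{1}$$

**Heights:** The height of a reduced fraction $i/j$ is $\max(|i|,|j|)$. The height of a rational vector is the largest height of its entries.

## 2 Threat Model and Adversary Goal

### 2.1 Threat Model

As in Wynne (2025, Assumption 4.1), the adversary knows the model and receives the stationary point $\theta^*$. Section 3 also allows $\theta^*$ to be rounded. The adversary knows no records and no sampling probabilities, but does know that the data are discrete. For categorical data this includes the list of possible covariate vectors.

### 2.2 Adversary Goal

**Definition 2.1.** A pair $(w,\mathbf Z)$ is a *solution* if $\nabla_\theta\mathcal L(\theta^*,w,\mathbf Z)=0$. It is *rational* if all its weights and coordinates are rational. The adversary aims to recover $v$ when $\lambda>0$, and $v/N$ when $\lambda=0$.

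Solutions are exactly the global minimisers of the attack in Wynne (2025, Definition 4.2). The goal is the strongest possible. Every posterior is a function of $v$, and when $\lambda=0$ duplicating the data set leaves $\theta^*$ unchanged.

**Example 2.1 (Real weights).** Let $\lambda=0$ and take any finitely supported positive measure $\mu'$. Give $(a,1)$ the weight $\mu'_a\sigma(\langle a,\theta^*\rangle)$ and give $(a,0)$ the rest of $\mu'_a$. Then (1) vanishes at $\theta^*$. Real solutions therefore place no restriction on the covariates.

## 3 Recovering Training Data from Unregularised Models

In this section $\lambda=0$. Covariates lie in a set $\mathcal A\subset\{1\}\times\mathbb Z^{d-1}$ of finite size $K\ge2$ which spans $\mathbb R^d$.

Call $\mathcal A$ *connected* if it cannot be split into two non-empty parts whose spans meet only at $0$. The set $\{1\}\times\{0,1\}^p$ is connected for $p\ge2$, because each square face is minimally dependent and so must lie within one part.

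**Assumption 3.1.** The records are i.i.d. from a fixed distribution that gives positive probability to every element of $\mathcal A\times\{0,1\}$.

The logistic model need not be well specified. Constants in this section may depend on $\mathcal A$ and the distribution.

Outside an event of probability $O(e^{-cN})$, all $2K$ empirical frequencies exceed some constant $\eta>0$. Then $L(\theta,\mathbf X)\ge\eta N\sum_a|\langle a,\theta\rangle|$, while $L(0,\mathbf X)=N\log2$. Since $L$ is strictly convex, $\theta^*$ exists, is unique and is bounded by a constant.

### 3.1 Recovering Training Data

For $t\in(\mathbb C^*)^d$ write $t^a=\prod_it_i^{a_i}$. On the set $\mathbb T$ where $t^a\ne-1$ for all $a\in\mathcal A$, define

$$\sigma_a(t)=\frac{t^a}{1+t^a},\qquad G_{v'}(t)=\sum_{a\in\mathcal A}\mu'_a\,a\,\sigma_a(t)-s'.$$

Put $t^*=e^{\theta^*}$, coordinatewise. Pseudo-data with covariates in $\mathcal A$ form a solution exactly when $G_{v'}(t^*)=0$. This equation is linear in $v'$, so a short integer solution can be sought by lattice reduction.

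**Definition 3.2 (Lattice attack).** Given $\tilde\theta$ with $\|\tilde\theta-\theta^*\|_\infty\le2^{-b}$:

1. Compute a rational matrix $\tilde G$ that is entrywise within $2^{-b}$ of the matrix of $v'\mapsto G_{v'}(e^{\tilde\theta})$.
2. Run the LLL algorithm on the lattice $\{(v',2^b\tilde Gv'):v'\in\mathbb Z^{K+d}\}$.
3. Take $v'$ from the first reduced basis vector and return $v'/\sum_a\mu'_a$.

LLL returns a non-zero vector at most $2^{(K+d)/2}$ times longer than the shortest one (Lenstra et al., 1982). The attack runs in time polynomial in $b$ and the bit lengths of $\mathcal A$ and $\tilde\theta$.

### 3.2 Characterisation of Reconstruction

The following example shows why rational solutions can be unique when real ones are not.

**Example 3.1 (Two binary attributes).** Index the four covariate vectors by $00,01,10,11$. Their only linear dependence has signs $(\epsilon_a)=(+,-,-,+)$. If cell $a$ has $k_a$ positive labels, stationarity therefore says that

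$$\mu_a\sigma_a(t^*)=k_a+\epsilon_a\delta$$

for one real number $\delta$, which solves the cubic of Bartlett (1935).

Take one copy of each of the eight possible records, and a second copy of the positive record in cell $11$. The log-odds in cells $00$ and $11$ have the same sum as those in $01$ and $10$. Thus $(1+\delta)^3(2+\delta)=(1-\delta)^4$, that is,

$$9\delta^3+3\delta^2+11\delta+1=0.$$

This cubic has no rational root. So if $v'$ is rational and $G_{v'}(t^*)=0$, the coefficient of $\delta$ must vanish separately, giving $\sum_a(\mu'_a/\mu_a)\epsilon_aa=0$. All ratios $\mu'_a/\mu_a$ are then equal, and $v'$ is a multiple of $v$.

The next theorem shows that this behaviour is typical, however large $K$ is compared with $d$.

**Theorem 3.3.** *Let $\mathcal A$ be connected and let Assumption 3.1 hold. There is a constant $C$ such that, with probability $1-O(N^{-1/5}\log N)$, both of the following hold.*

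*(i) Every rational solution with covariates in $\mathcal A$, of any size and height, has $v'=\big(\sum_mw_m\big)\,v/N$.*

*(ii) The lattice attack returns $v/N$ exactly whenever $b\ge C\log N$.*

*Conversely:*

*(iii) Any rule that sees only $\theta^*$ rounded to $b$ binary places, even if it knows $N$ and the distribution, returns $v/N$ with probability at most $O(2^{bd}N^{-(K+d-1)/2})+o(1)$.*

The proof uses two lemmas. Let $\mathrm{Crit}(v)=\{t\in\mathbb T:G_v(t)=0\}$. The first lemma, which is the main step, says that these complex critical points together determine the statistic up to scale.

**Lemma 3.4.** *Let $\mathcal A$ be connected. For all $v$ in a non-empty Zariski-open subset of $\mathbb C^{K+d}$, the inclusion $\mathrm{Crit}(v)\subset\mathrm{Crit}(v')$ implies $v'\in\mathbb Cv$.*

The second concerns *thin* subsets of $\mathbb Q^\kappa$. Only the following facts about them are needed (Serre, 1992, Chapter 3, especially §§3.3 and 3.6).

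- **(H0)** The rational points of a proper subvariety form a thin set, and finite unions of thin sets are thin.
- **(H1)** Let $Y$ be an irreducible $\kappa$-dimensional variety over $\mathbb Q$ with a dominant morphism of degree $\Delta$ to affine $\kappa$-space. Over every rational point outside a thin set, the fibre is a single Galois orbit of size $\Delta$. This is Hilbert irreducibility.
- **(H2)** A thin set is covered by finitely many sets $E$ with the following property. For some $c<1$ and all primes $q$ in a set of positive natural density, the points of $E$ with denominators prime to $q$ occupy at most $cq^\kappa$ classes modulo $q$.

The normalised statistic $v/N$ lies in the affine space $\mathbb A=\{(\mu,s):\sum_a\mu_a=1\}$, which has dimension $\kappa=K+d-1$.

**Lemma 3.5.** *Under Assumption 3.1, $v/N$ lies in any fixed thin subset of $\mathbb A(\mathbb Q)$ with probability $O(N^{-1/5}\log N)$.*

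*Proof of Theorem 3.3.* (i) Let $Y=\{(t,\bar v)\in\mathbb T\times\mathbb A:G_{\bar v}(t)=0\}$. The equation expresses $s$ in terms of $t$ and $\mu$. Hence $Y$ is isomorphic over $\mathbb Q$ to $\mathbb T\times\mathbb C^{K-1}$ and is irreducible of dimension $\kappa$. The projection to $\mathbb A$ is dominant, because for positive $t$ and $\mu$ the derivative of $s$ with respect to $\log t$ is the positive definite Hessian of the loss.

The property in Lemma 3.4 is invariant under scaling, so it holds on a non-empty Zariski-open subset of $\mathbb A$. By (H0), (H1) and Lemma 3.5, with the stated probability $v$ has this property and $\mathrm{Crit}(v)$ is the Galois orbit of $t^*$.

Suppose $v'$ is rational and $G_{v'}(t^*)=0$. This equation has rational coefficients, so it holds at every conjugate of $t^*$. Thus $\mathrm{Crit}(v)\subset\mathrm{Crit}(v')$ and $v'$ is a multiple of $v$. Comparing total masses identifies the multiple.

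(ii) Each function $\sigma_a$ on $Y$ is algebraic over the function field of $\mathbb A$. It therefore satisfies a fixed polynomial equation whose coefficients are integer polynomials in $\bar v$. Add the zero sets of the leading coefficients to the thin set.

Substituting $\bar v=v/N$ and clearing denominators shows that $\sigma_a(t^*)$ is a root of a non-zero integer polynomial with coefficients of size $N^{O(1)}$. Let $B$ be the product of the $K$ leading coefficients. For integer $v'$, each coordinate of $BG_{v'}(t^*)$ is then an algebraic integer of degree at most $\Delta$, with all conjugates bounded by $N^{O(1)}\|v'\|$. A non-zero algebraic integer has norm at least $1$ in absolute value. Hence, for a constant $C_0$,

$$G_{v'}(t^*)\ne0\quad\Longrightarrow\quad\|G_{v'}(t^*)\|\ge(N\|v'\|)^{-C_0}.\tag{2}$$

Since $\sigma$ is Lipschitz, $\|\tilde Gv'-G_{v'}(t^*)\|=O(2^{-b}\|v'\|)$. The lattice vector belonging to $v$ therefore has length $O(N)$, and so does the vector found by LLL. The latter has $0<\|v'\|=O(N)$ and $\|G_{v'}(t^*)\|=O(2^{-b}N)$. For large enough $C$, (2) forces $G_{v'}(t^*)=0$. The argument for (i) then gives $v'\in\mathbb Qv$.

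(iii) On the event that $\theta^*$ is bounded, its rounding takes $O(2^{bd})$ values. The vector $v$ is a sum of $N$ i.i.d. lattice vectors whose support affinely spans $\mathbb A$. By the local limit theorem, each value of $v$ has probability $O(N^{-\kappa/2})$. Summing over the possible outputs bounds the success probability of a deterministic rule, and averaging covers randomised rules. ∎

Connectedness cannot be dropped. If $\mathcal A$ splits, the stationarity equation splits with it, and the records in one part can be duplicated without changing $\theta^*$.

The proof also explains the gap with Wynne (2025, Theorem 4.3), whose kernel compares gradients at one point. **Rational pseudo-data that match the gradient at the trained parameter must match it at every Galois conjugate.** For $p\ge2$ binary attributes, these conjugates supply enough equations for $p+1$ coefficients to fix all $2^p$ cell frequencies.

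## 4 Recovering Training Data from Regularised Models

Now let $\lambda>0$. Equation (1) involves both $\theta$ and $e^\theta$, so the Galois argument no longer applies. Transcendence takes its place, as the one-parameter case illustrates.

**Example 4.1 (One coefficient).** Let $d=1$ with no intercept. Suppose that $\lambda$ and the $x_n\ne0$ are rational, and that $\theta^*\ne0$. Take any rational solution, and let $Q$ be a common denominator of all the $x_n$ and $z_m$.

The derivatives of the two unregularised losses are rational functions $R_1,R_2$ of $e^{\theta/Q}$ with rational coefficients. At $\tau=e^{\theta^*/Q}$ they satisfy $R_1(\tau)=R_2(\tau)=-\lambda\theta^*$. If $R_1\ne R_2$, then $\tau$ is algebraic, and hence so are $\theta^*$ and $e^{\theta^*}$. This contradicts the Hermite–Lindemann theorem.

The two losses therefore differ by a constant, and the pseudo-data reproduce the whole posterior. No randomness is needed, and there is no bound on $N$, $M$ or the heights.

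### 4.1 Quantised Covariates

The next theorem treats models with an intercept in any dimension, for random data and solutions of bounded height.

**Theorem 4.1.** *Fix $N\ge d\ge2$, $M\ge1$, $\lambda>0$ and $\varepsilon>0$, and let the labels be arbitrary but fixed. Suppose the $N(d-1)$ non-intercept covariate entries are independent random rationals of height at most $H$, each taking any given value with probability at most $\rho$. With probability at least $1-CH^\varepsilon\rho$, where $C=C(N,d,M,\lambda,\varepsilon)$:*

*(i) every rational solution with $M$ points and height at most $H$ has $v'=v$;*

*(ii) $\mathbf X$ is the only labelled data set with statistic $v$, up to order.*

For example, let the entries be uniform on $\{1/Q,\dots,Q/Q\}$ and let $H$ be a fixed power of $Q$. The failure probability is then at most $Q^{-1+o(1)}$. Even two coefficients identify any fixed number of records once the quantisation is fine enough.

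Below, *definable* means definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). A *Nash map* is an analytic semialgebraic map. The proof uses the following consequence of the block form of the Pila–Wilkie theorem (Pila, 2011, Theorem 3.6).

**(PW)** Let $(W_\eta)$ be a definable family of sets and let $\varepsilon>0$. There are a constant $C$ and a second definable family such that the rational points of $W_\eta$ of height at most $H$ are covered by at most $CH^\varepsilon$ members of the second family. Each of these members is contained in $W_\eta$ and is semialgebraic near each of its points.

**Lemma 4.2.** *Let $W_\eta\subset\mathbb R^k\times\mathbb R^j$ be a definable family, no member of which contains the graph of a Nash map on an open ball of $\mathbb R^k$. Let $U\in\mathbb Q^k$ have independent coordinates with atoms at most $\rho$. Uniformly in $\eta$, the probability that $W_\eta$ contains a rational point $(U,U')$ of height at most $H$ is $O(H^\varepsilon\rho)$.*

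*Proof.* Each set supplied by (PW) is a countable union of semialgebraic sets. If its projection to $\mathbb R^k$ had interior, so would the projection of one of these pieces. Semialgebraic choice would then give a section, analytic on some smaller ball, contrary to the hypothesis.

It remains to show that $\Pr(U\in E)=O(\rho)$, uniformly over a definable family of sets $E$ with empty interior. By o-minimality, each fibre of $E$ in the last coordinate either has boundedly many points or contains an interval. Fibres of the first kind contribute $O(\rho)$. The base points of fibres of the second kind form a set with empty interior in $\mathbb R^{k-1}$, again in a definable family. Induction on $k$ completes the proof. ∎

**Lemma 4.3.** *Let $T_1,\dots,T_r$ be algebraically independent over a field $F$ of characteristic zero. Let $c_j\in F^*$, and let $n_j\in\mathbb Z^r$ be non-zero and pairwise non-parallel. Then $1$ and the functions $c_jT^{n_j}/(1+c_jT^{n_j})$ are linearly independent over $F$.*

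*Proof.* Work with Laurent polynomials over the algebraic closure of $F$. The irreducible factors of $1+c_jT^{n_j}$ have the form $T^{n}-c$, with $n$ primitive and parallel to $n_j$. Each function therefore has a pole that none of the others has. ∎

**Lemma 4.4.** *Fix $N\ge d\ge2$, $\lambda>0$ and all labels $y_n,u_m$. Suppose $w_m,z_m$ are Nash functions of the non-intercept training entries on an open ball, and form a solution throughout that ball. Then $\mu'=\mu$ throughout the ball.*

*Proof of Theorem 4.1.* Fix one of the $2^M$ choices of pseudo-labels. Let $W$ consist of the training covariates together with those solutions for which $\mu'\ne\mu$. The trained parameter is the unique zero of an expression built from field operations and exponentials, so $W$ is definable.

Lemma 4.4 verifies the hypothesis of Lemma 4.2. Outside an event of probability $O(H^\varepsilon\rho)$, every solution in question therefore has $\mu'=\mu$. Equation (1) then gives $s'=s$.

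For (ii), any other labelling $y'$ satisfies $\sum_n(y'_n-y_n)x_n=0$ with probability at most $\rho$. There are fewer than $2^N$ such labellings. ∎

Some lower bound on $N$ is needed. If $N\le d-2$, there is a non-zero rational vector $e$ with first coordinate zero that is orthogonal to every $x_n$, and hence to $\theta^*$. Replacing $x_1$ by $x_1\pm e$, each with weight $1/2$, gives another rational solution. This is the kind of splitting used by Refael et al. (2025). **Adding records can therefore remove ambiguity from the attack.**

### 4.2 Categorical Covariates

The same counting lemma covers the data of Section 3. Connectedness is no longer needed, and $N$ is identified too.

**Theorem 4.5.** *Let Assumption 3.1 hold, and fix $\lambda,\varepsilon>0$ and $A\ge1$. With probability $1-O(N^{-1/2+\varepsilon})$, every rational solution with covariates in $\mathcal A$ whose statistic has height at most $N^A$ satisfies $v'=v$.*

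*Proof.* Choose a basis $a_1,\dots,a_d$ from $\mathcal A$. Condition on $\mu$ and on the labels in all other cells. Then $s=s_0+\sum_iU_ia_i$, where the $U_i$ are independent binomials. Outside an exponentially unlikely event, $\mu$ is positive and the $U_i$ have atoms $O(N^{-1/2})$.

Apply Lemma 4.2, with parameter $\eta=(\mu,s_0)$, to the real pairs $(U,v')$ for which $v'\ne v$ and (1) vanishes at the trained parameter. To check its hypothesis, suppose that $v'$ is a Nash function of $U$, and hence of $s$, on a ball. We have

$$s=\lambda\theta+\sum_a\mu_a\,a\,\sigma_a(e^\theta),$$

so the $\theta_i$ are local coordinates and $\mathbb C(s,e^\theta)=\mathbb C(\theta,e^\theta)$. The latter field has transcendence degree $2d$. Thus the $e^{\theta_i}$ are algebraically independent over the field of algebraic functions of $s$.

The two stationarity equations give $G_{v'-v}(e^\theta)=0$. Distinct elements of $\mathcal A$ are non-parallel, so Lemma 4.3 forces $v'=v$. The hypothesis holds, and taking $H=O(N^A)$ with exponent $\varepsilon/A$ proves the theorem. ∎

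## 5 Conclusion and Future Directions

On discrete data, one trained logistic regression typically exposes everything its posterior does, up to scale in the unregularised case. The rank of the attack kernel is therefore not a privacy guarantee. The number of released bits does limit exact recovery.

Several questions remain. The constant in Theorem 3.3(ii) depends on the set of categories and may be far larger than the lower bound, so no claim is made about standard floating-point precision. The results of Section 4 concern identifiability from exact parameters and give no efficient algorithm. The constant in Theorem 4.1 also depends on $N$. It would be valuable to find the sharp number of bits and to extend Lemma 4.4 to networks with trained hidden layers.

## Appendix A: Proof of Lemma 3.4

Because of the intercept, every $\sigma_a$ has a pole at $(-1,1,\dots,1)$. Near this point the critical equations reduce to a real problem,

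$$g_v(\xi):=\sum_a\frac{\mu_a\,a}{\langle a,\xi\rangle}-s=0 .$$

The proof first shows that the zeros of $g_v$ determine $v$ up to scale, and then transfers this to $G_v$.

**Step 1: counting chambers.** For non-empty $S\subset\mathcal A$, an $S$-chamber is a component of $\mathbb R^d\setminus\bigcup_{a\in S}a^\perp$. Let $\epsilon_a$ be the sign of $\langle a,\cdot\rangle$ on it. Call the chamber *$h$-good* if $h=\sum_{a\in S}\alpha_a\epsilon_aa$ with all $\alpha_a>0$.

For $h\in\operatorname{span}S$, this says that $\langle h,\cdot\rangle$ is positive on the non-zero points of the closed chamber within $\operatorname{span}S$. For generic such $h$, the number of good chambers is $m(S)$, the absolute Möbius invariant of the matroid of $S$ (Greene and Zaslavsky, 1983, §3). Goodness is an open condition in $\operatorname{span}S$, so every $h$ has at most $m(S)$ good chambers.

The invariant is positive for loopless matroids. It satisfies $m(S)=m(S\setminus a)+m(S/a)$ if $a\in\operatorname{span}(S\setminus a)$, and $m(S)=m(S\setminus a)$ otherwise. No two elements of $\mathcal A$ are parallel, so each contraction $S/a$ is loopless. By connectedness, every element of $\mathcal A$ lies in the span of the others. Therefore

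$$m(S)<m(\mathcal A)\quad\text{for every }S\subsetneq\mathcal A.\tag{3}$$

**Step 2: separating zeros.** For almost every real $v$, any two distinct real zeros $\xi,\xi'$ of $g_v$ satisfy

$$\langle a,\xi-\xi'\rangle\ne0\quad\text{for all }a\in\mathcal A.\tag{4}$$

To see this, suppose the set $J=\{a:\langle a,\xi-\xi'\rangle=0\}$ is non-empty. It is a proper subset because $\mathcal A$ spans. The pairs $(\xi,\xi')$ with a given $J$ form a set of dimension at most $2d-\operatorname{rank}J$. For each pair, the equation

$$\sum_{a\notin J}\mu_a\,a\left(\frac1{\langle a,\xi\rangle}-\frac1{\langle a,\xi'\rangle}\right)=0$$

imposes $\operatorname{rank}(\mathcal A\setminus J)$ independent linear conditions on $\mu$.

Connectedness gives $\operatorname{rank}J+\operatorname{rank}(\mathcal A\setminus J)\ge d+1$. The triples $(\xi,\xi',\mu)$ thus form a semialgebraic set of dimension at most $K+d-1$. Each triple determines $s$, so the corresponding $v$ have measure zero in $\mathbb R^{K+d}$.

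**Step 3: the zeros determine $v$.** Fix $v$ with $\mu>0$ and $s$ generic, such that (4) holds. The function

$$\sum_a\mu_a\log|\langle a,\xi\rangle|-\langle s,\xi\rangle$$

has gradient $g_v$ and negative definite Hessian. On each $s$-good $\mathcal A$-chamber it tends to $-\infty$ at the boundary and at infinity. This gives distinct non-degenerate zeros $\xi_1,\dots,\xi_{m(\mathcal A)}$ of $g_v$.

Suppose a real vector $v'=(c,h)$ has $g_{v'}(\xi_i)=0$ for every $i$. After subtracting $(\min_ac_a/\mu_a)\,v$, we may assume that $c\ge0$ and that its support $S$ is a proper subset of $\mathcal A$. If $S$ is empty, then $h=0$ as required.

Otherwise $h=\sum_{a\in S}c_aa/\langle a,\xi_i\rangle$, so every $\xi_i$ lies in an $h$-good $S$-chamber. By (3), two of them, $\xi_i$ and $\xi_j$, lie in the same one. Then (4) gives

$$0=\langle\xi_i-\xi_j,\;g_{v'}(\xi_i)-g_{v'}(\xi_j)\rangle=-\sum_{a\in S}c_a\frac{\langle a,\xi_i-\xi_j\rangle^2}{\langle a,\xi_i\rangle\langle a,\xi_j\rangle}<0,$$

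a contradiction. Hence the real linear map $v'\mapsto(g_{v'}(\xi_i))_i$ has rank $K+d-1$.

**Step 4: returning to the logistic loss.** Put $t=(-e^{\varepsilon\xi^{(1)}},e^{\varepsilon\xi^{(2)}},\dots,e^{\varepsilon\xi^{(d)}})$, where superscripts denote coordinates. Then $t^a=-e^{\varepsilon\langle a,\xi\rangle}$, and

$$\varepsilon\,G_{(\mu,s/\varepsilon)}(t)=\sum_a\mu_a\,a\,\frac{\varepsilon}{1-e^{-\varepsilon\langle a,\xi\rangle}}-s.$$

The right side extends analytically to $\varepsilon=0$, where it equals $g_v(\xi)$. By the implicit function theorem, the zeros $\xi_i$ persist for small $\varepsilon$ and nearby $(\mu,s)$. The rank of the evaluation map cannot drop under a small perturbation.

Fixing a small $\varepsilon>0$ therefore gives a non-empty open set of real vectors $(\mu,s/\varepsilon)$ with the property stated in the lemma. By quantifier elimination over $\mathbb C$, the set of all vectors with this property is constructible. It is Zariski dense, so it contains a non-empty Zariski-open set. ∎

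## Appendix B: Proof of Lemma 3.5

Identify $\mathbb A$ with affine $\kappa$-space by dropping one coordinate $\mu_{a_0}$. Then $v$ is a sum of $N$ i.i.d. steps $(e_x,yx)\in\mathbb Z^\kappa$, where $e_{a_0}=0$ and the other $e_a$ are the standard basis vectors. Differences of steps include every $(e_a,0)$ and $(0,a)$, so they generate a subgroup of finite index $I$.

Let $r$ be coprime to $IN$. A non-trivial character $\chi$ of $(\mathbb Z/r)^\kappa$ takes two different $r$-th roots of unity as values on the steps. Its mean over one step therefore has modulus at most $1-c'/r^2$, for a constant $c'>0$. By Fourier inversion, the law of $v/N$ modulo $r$ is within $r^\kappa e^{-c'N/r^2}$ of uniform in total variation. For $r\le N^{2/5}$ this error decays faster than any power of $N$.

It suffices to treat one set $E$ from (H2). Let $\mathcal P$ consist of its primes $q\le N^{1/5}$ that do not divide $IN$. Only $O(\log N)$ primes are removed, so $|\mathcal P|=\Omega(N^{1/5}/\log N)$.

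Let $V$ count the primes $q\in\mathcal P$ for which $v/N$ falls outside the classes occupied by $E$ modulo $q$. Applying the estimate above with $r=q$ and $r=qq'$ gives

$$\mathbb EV\ge(1-c)|\mathcal P|-o(1),\qquad\operatorname{Var}V\le|\mathcal P|+o(1).$$

If $v/N\in E$, then $V=0$. By Chebyshev's inequality this has probability $O(1/|\mathcal P|)$. ∎

## Appendix C: Proof of Lemma 4.4

Write $X=(X_1,\dots,X_k)$ for the $k=N(d-1)$ non-intercept entries. By strong convexity and the implicit function theorem, the trained parameter $\theta(X)$ is analytic on all of $\mathbb R^k$. It satisfies

$$\lambda\theta=\sum_nx_n\big(y_n-\sigma(f_n)\big),\qquad f_n=\langle x_n,\theta\rangle .\tag{5}$$

Work in the fraction field of the complex-valued real-analytic functions on the given ball. Let $F$ be its subfield of elements algebraic over $\mathbb C(X)$. It contains every $w_m$ and every coordinate of $z_m$.

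The proof uses the theorem of Ax (1971, Theorem 3). If analytic functions $\phi_1,\dots,\phi_j$ on a ball are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(\phi,e^\phi)$ has transcendence degree at least $j$ plus the generic rank of the Jacobian of $\phi$.

**Step 1: the $f_n$ are linearly independent modulo constants.** Any relation $\sum_nq_nf_n=\text{const}$ extends to $\mathbb R^k$ by analyticity. Set all non-intercept entries to zero, except the second coordinate of $x_n$, which is set to $R$.

By (5), every $f_{n'}$ with $n'\ne n$ then equals the intercept $\theta_1$, and $|\theta_1|\le N/\lambda$. Also

$$f_n=\theta_1+R^2\big(y_n-\sigma(f_n)\big)/\lambda.$$

This is incompatible with $f_n$ remaining bounded as $R\to\infty$. Hence $q_n=0$.

**Step 2: the exponentials are independent over $F$.** Let $\mathcal B\subset F^d$ be the set of distinct vectors among the $x_n$ and $z_m$. In the $\mathbb Q$-span of the functions $\langle a,\theta\rangle$, $a\in\mathcal B$, choose a basis $\zeta_1,\dots,\zeta_r$ modulo constants. Scale it so that each $\langle a,\theta\rangle$ is an integer combination of the $\zeta_i$ plus a constant, and put $T_i=e^{\zeta_i}$.

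Choose non-zero reals $\gamma_1,\dots,\gamma_k$ such that the $\zeta_i$ and $\gamma_jX_j$ are together $\mathbb Q$-linearly independent modulo constants. Each successive choice excludes only countably many values. Their Jacobian has rank $k$, so Ax's theorem gives

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(X,e^{\gamma X},\zeta,T)\ge r+2k.$$

By (5), the coordinates of $\theta$ lie in $\mathbb C(X,T)$, so each $\zeta_i$ is algebraic over that field. The $r+2k$ functions $X,e^{\gamma X},T$ must therefore be algebraically independent. In particular, the $T_i$ are algebraically independent over $F$.

**Step 3: comparing poles.** By Steps 1 and 2 and Lemma 4.3, the functions $1,\sigma(f_1),\dots,\sigma(f_N)$ are linearly independent over $F$.

Suppose $e\in F^d$ and $\langle e,\theta\rangle$ is constant. Pairing (5) with $e$ shows that $\langle e,x_n\rangle=0$ for every $n$. Since $N\ge d$, the $x_n$ span $F^d$, and so $e=0$.

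All vectors in $\mathcal B$ have first coordinate $1$. Thus $a\ne0$ and $a-qa'\ne0$ for distinct $a,a'\in\mathcal B$ and every rational $q$. By the previous paragraph, the integer vectors representing the functions $\langle a,\theta\rangle$ in the basis $\zeta$ are non-zero and pairwise non-parallel. Lemma 4.3 now shows that $1$ and all the functions $\sigma(\langle a,\theta\rangle)$, $a\in\mathcal B$, are linearly independent over $F$.

Subtracting the two stationarity equations gives

$$\sum_{a\in\mathcal B}(\mu'_a-\mu_a)\,a\,\sigma(\langle a,\theta\rangle)=s'-s\in F^d.$$

Its first coordinate forces $\mu'_a=\mu_a$ for every $a\in\mathcal B$. ∎
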